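# Circular metrics and the approximability of edge-disjoint S-paths

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed weight $\mu$ on the pairs of a terminal set $S$, the problem $\mu$-EDP asks for edge-disjoint $S$-paths of maximum total weight in an undirected graph. Hirai and Pap solved it for tree metrics and proved it NP-hard for all other metrics.

We determine the best polynomial-time approximation ratio, assuming $\mathrm P\ne\mathrm{NP}$, for every fixed circular (Kalmanson) metric. This class contains all four-point metrics. The ratio is the fractional number $\alpha(\mu)$ of tree metrics below $\mu$ needed to cover $\mu$. The Hirai–Pap algorithm, run on these trees, attains this ratio in every graph. Any smaller ratio is NP-hard to attain, even in planar graphs with all terminals on the outer face. For circular metrics, $\alpha(\mu)$ is also exactly the integrality gap of the Hirai–Pap linear program without edge costs.

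The same construction gives two more lower bounds for planar graphs with all terminals on the outer face. For each fixed $k\geq 2$, maximum integer $k$-commodity flow is NP-hard to approximate within any factor below $2k/3$. Maximum edge-disjoint paths, with the pairs as part of the input, is NP-hard to approximate within any constant.

## 1 Introduction

Fix a finite set $S$ of terminals and a weight $\mu:\binom S2\to\mathbf Z_+$. An instance of $\mu$-EDP is an undirected graph $G$ with $S\subseteq V(G)$. A solution is an edge-disjoint set of paths, each joining two distinct terminals, and a path with ends $s,t$ earns $\mu(s,t)$. We write $\operatorname{val}(\mu;G)$ for the largest total. Paths may pass through terminals, and a path that does not is called *direct*.

Hirai and Pap [8] studied this problem through a linear program. Call $F\subseteq E(G)$ an *inner-odd-join* if all nonterminal nodes have even degree in $G-F$. Let $\overline{\operatorname{val}}(\mu;G)$ be the largest $\mu$-value of a fractional multiflow under capacities $1-\xi$, where $\xi$ ranges over the convex hull of the inner-odd-joins. They proved the following [8, Theorems 1.1 and 4.10]:

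(1.1) If $\mu$ is a rational tree metric, then $\operatorname{val}(\mu;G)=\overline{\operatorname{val}}(\mu;G)$, and an optimal solution can be found in polynomial time.

They also proved NP-hardness for every other metric. They proposed approximating such a metric by a nearby tree metric, and asked how the integrality gap of their program depends on $\mu$ [8, Section 6.3].

We find the exact limit of this approach for a large class of metrics. Given a cyclic order of $S$, the pairs $st$ and $s't'$ *cross* if $s,s',t,t'$ are distinct and occur in this order or its reverse. A metric $\mu$ is *circular* [9] if, for some cyclic order, all crossing pairs satisfy

$$\mu(s,t)+\mu(s',t')\ \ge\ \max\{\mu(s,s')+\mu(t,t'),\ \mu(s,t')+\mu(s',t)\}.\tag{1.2}$$

Examples are tree metrics, four-point metrics, and the distances among nodes on the outer face of an edge-weighted plane graph. Define

$$\alpha(\mu):=\min\Big\{\sum_i\lambda_i\ \Big|\ \sum_i\lambda_i\nu_i\ge\mu,\ \lambda_i\ge0,\ \text{each }\nu_i\text{ a tree metric with }\nu_i\le\mu\Big\}.\tag{1.3}$$

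The tree metrics below $\mu$ form a finite union of rational polytopes. Hence (1.3) is a finite linear program over their vertices.

A *disc graph* is a plane graph in which all terminals lie on the outer face and all other nodes have degree at most four.

**Theorem 1.1.** *Fix a nonzero integer-valued circular metric $\mu$.*

1. *$\mu$-EDP has a polynomial-time $\alpha(\mu)$-approximation algorithm on all graphs.*
2. *Approximating $\mu$-EDP within any constant factor below $\alpha(\mu)$ is NP-hard, even on disc graphs.*
3. *The largest value of $\overline{\operatorname{val}}(\mu;G)/\operatorname{val}(\mu;G)$ is $\alpha(\mu)$, and a disc graph attains it.*

**Four terminals.** The NP-hardness proof in [8] starts from a quadruple that violates the four-point condition. The size of the violation is exactly the approximation threshold.

**Corollary 1.2.** *Let $\mu$ be a nonzero integer-valued metric on four points, and let $m_1\ge m_2\ge m_3$ be the weights of the three perfect matchings. Then $\alpha(\mu)=m_1/m_2$.*

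For the corners of an $a\times b$ rectangle in the $\ell_1$-plane, with $a\ge b$, this value is $1+b/a$. So every rational number in $[1,2]$ is the threshold of some four-terminal problem.

**Multicommodity flows and disjoint paths.** Maximum integer $k$-commodity flow is $\mu$-EDP for the weight that is $1$ on $k$ disjoint pairs and $0$ elsewhere. Routing only the best commodity gives ratio $k$. This has the right order of magnitude.

**Theorem 1.3.** *Fix $k\ge2$. On disc graphs with unit capacities, maximum integer $k$-commodity flow is NP-hard to approximate within any constant factor below $2k/3$. For $k\le3$ the same holds for any constant factor below $k$.*

In the maximum edge-disjoint paths problem, the input lists terminal pairs and each pair may be routed at most once.

**Theorem 1.4.** *Maximum edge-disjoint paths is NP-hard to approximate within any constant, even in planar graphs of maximum degree four with all terminals on the outer face.*

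**The gap theorem.** All our hardness results come from one statement. An *interval* is a nonempty proper subset of $S$ that is consecutive in the cyclic order. For $w:\binom S2\to\mathbf Z_+$, let $w(\delta I)$ be the sum of $w$ over the pairs with exactly one end in $I$.

**Theorem 1.5.** *Fix a cyclically ordered set $S$, a demand $w:\binom S2\to\mathbf Z_+$, and $\varepsilon>0$. From a CNF formula $\Phi$ one can construct in polynomial time an integer $K\geq1$ and a disc graph $G$ with the following properties.*

1. *Each interval $I$ is separated from $S\setminus I$ by a cut of $Kw(\delta I)$ edges. Each terminal $s$ has degree $Kw(\delta\{s\})$.*
2. *If $\Phi$ is satisfiable, then some edge-disjoint set of direct paths contains $Kw(s,t)$ paths for every pair $st$.*
3. *If $\Phi$ is unsatisfiable, then no edge-disjoint set of direct paths contains more than $\varepsilon K$ paths for each of two crossing pairs.*

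**Relation to earlier work.** Integer two-commodity flow is NP-hard by Even, Itai, and Shamir [5]. The case $k=2$ of Theorem 1.3 concerns a question in [8, Section 6.3]. With all terminals on the outer face, NP-hardness is due to Schwärzler [14], and to Naves [12] for two commodities. These results concern exact solution.

Chuzhoy, Kim, and Nimavat [3] obtained superconstant inapproximability in planar graphs, also by recursive substitution. Their instances have unboundedly many pairs, and only the sources lie on one face. Multiflows without crossings are studied in [2], and the integrality gap caused by forbidding crossings goes back to [7]. Averages of dominated line metrics, similar to (1.3), appear in [10].

Our amplification uses an idea of Burago and Kleiner [1] and McMullen [11], developed for grid points in [4]. An uneven area density forces a Lipschitz map to stretch more at the next scale, and this cannot continue forever. We make the unevenness depend on the answer to an NP-hard question.

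**Organization.** Section 2 outlines the proof of Theorem 1.5. Section 3 prepares the tools, and Section 4 gives the proof. Section 5 derives the other results, and Section 6 lists what remains open.

**Notation.** Metrics may vanish on distinct points. We write $w\cdot\mu=\sum_{st}w(s,t)\mu(s,t)$, and $\|\cdot\|$ is the Euclidean norm. Boundaries are traversed counterclockwise. The symbol $[k=2]$ is $1$ if $k=2$ and $0$ otherwise.

## 2 High-level idea for the proof of Theorem 1.5

We need a planar gadget in which $K$ red paths can cross $K$ blue paths if $\Phi$ is satisfiable, while few red–blue pairs can cross otherwise.

Label each face by the number of blue paths to its left and the number of red paths below it. This is a Lipschitz map from the planar dual to $\mathbf Z^2$, and each red–blue crossing covers one unit square. So the task is to bound the area that such a map can cover.

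Our dual graph is a jigsaw puzzle. It consists of long strips with dents, and chains of blocks that can fill the dents exactly when $\Phi$ is satisfiable. If $\Phi$ is unsatisfiable, a map has two options. It can give unequal areas to the cells, or it can bend or unevenly stretch the strips.

We then substitute the puzzle into its own cells a constant number of times. A map of maximum area cannot afford the first option on many levels. The Lipschitz condition excludes taking the second option on many consecutive levels. Hence the maximum area becomes small.

## 3 Preliminaries

### 3.1 Triangulations and trees

View a cyclically ordered set $S$ as a convex polygon. A *triangulation* is a maximal set of pairwise noncrossing pairs, so it includes the sides.

**Lemma 3.1.** *Let $\mu$ be a rational metric satisfying (1.2), and let $\Delta$ be a triangulation. There is a rational tree metric $\nu_\Delta\le\mu$ that equals $\mu$ on $\Delta$, realized by a tree in which every edge splits $S$ into two intervals.*

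*Proof.* We use induction on $|S|$, the case $|S|=2$ being trivial. Choose consecutive terminals $b,c,e$ with $be\in\Delta$, and take the tree for $S\setminus\{c\}$. On its $b$–$e$ path, take the point at distance $(\mu(b,c)+\mu(b,e)-\mu(c,e))/2$ from $b$. Attach $c$ there by an edge of length $(\mu(b,c)+\mu(c,e)-\mu(b,e))/2$.

The new metric $\nu$ equals $\mu$ on $bc$ and $ce$. Every edge other than the new pendant edge has $c$ on the same side as $b$ or as $e$, so all splits are intervals. For any other terminal $s$,

$$\nu(s,c)=\max\{\nu(s,b)+\mu(c,e),\ \nu(s,e)+\mu(b,c)\}-\mu(b,e)\le\mu(s,c),$$

by induction and (1.2). ∎

### 3.2 Boards

A *board of order $K$* is a plane graph $B$, with every face bounded by a cycle, that has the following structure.

- The outer cycle consists of a bottom, a right, a top, and a left side, each with $K$ edges.
- Exactly $K^2$ inner faces are designated as *cells*. Each cell has four edges, named bottom, right, top, and left.
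- The other inner faces are called *voids*.

A *grid map* is a map $\varphi:V(B)\to\mathbf Z^2$ that sends adjacent vertices to equal or adjacent points. It sends the boundary of a face $f$ to a closed walk. Let $\varphi(\partial f)$ denote this walk as a 1-chain, in which opposite traversals of an edge cancel.

A grid map is a *layout* if:

- $\varphi(\partial f)=0$ for every void $f$; and
- for every cell $f$, the chain $\varphi(\partial f)$ is zero or the boundary of a unit square, and no square is used by two cells.

The *area* of a layout is the number of squares used, divided by $K^2$. Let $\theta(B)$ be the largest area of a layout.

A grid map is *perfect* if:

- it sends the outer cycle onto the boundary of $[0,K]^2$, and each cell onto the boundary of a unit square, respecting the names of the sides; and
- the walk of each void reduces to a point by deleting stationary steps and backtracks.

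A board is *perfect* if it has a perfect map.

We next turn a board into a graph. A *switchbox* with $d$ ports is a $d\times d$ grid with a pendant edge at each bottom node, in which every node of degree four is split, in the plane, into two adjacent nodes of degree three. It realizes every noncrossing partial matching of its ports by disjoint paths: join ports $i<j$ through columns $i,j$ and row $j-i$.

The graph $G(B)$ has one edge across each edge of $B$, one node of degree four in each cell, and a switchbox in each void. The $4K$ edges across the outer cycle are its *ports*.

**Lemma 3.2.** *If $B$ is perfect, then $G(B)$ has $2K$ edge-disjoint paths joining each port to the port directly opposite.*

*Proof.* Take a perfect map, and consider the edges of $B$ that it does not collapse. In each cell, pair opposite edges. In each void, pair the edges that cancel in the reduction. The latter pairs do not cross, so the switchbox realizes them.

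Following the pairings from a port gives a trail to another port. If the first image edge is vertical, then all image edges along the trail are vertical and have the same projection to the vertical axis. So the trail ends at the opposite port. The horizontal case is the same. Finally, shorten the trails to paths. ∎

### 3.3 Chord diagrams

Give the terminals disjoint arcs of a circle, in their cyclic order. Draw $w(s,t)$ straight chords between the arcs of $s$ and $t$, with distinct ends and no three through one point. Let $\chi$ be the number of crossing points.

For a board $B$ of order $K$, replace each chord by $K$ parallel wires. In a small disc around each crossing point, insert a copy of $G(B)$, attaching the four bundles of wires to its four sides. Contract each arc to its terminal. Call the resulting disc graph $G(w,B)$.

**Lemma 3.3.** *Let $st$ and $s't'$ cross. If an edge-disjoint set of direct paths in $G(w,B)$ has $x$ paths for $st$ and $y$ paths for $s't'$, then $xy\le\chi K^2\theta(B)$.*

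*Proof.* Work in the drawing before the arcs are contracted, with $s,s',t,t'$ in counterclockwise order. Call the $x$ paths red and the $y$ paths blue. Two paths *cross* at a node of degree four if each uses two opposite edges there.

We first uncross, as in [12, Lemma 1]. Choose the $x+y$ paths with as few crossings as possible. If two of them crossed twice, we could exchange their subpaths between these two nodes and shorten the resulting trails to paths. This removes two crossings and creates none. Hence each red path crosses each blue path exactly once. At that node, the edges leading towards $s,s',t,t'$ occur counterclockwise.

For a point $z$ of the disc off the graph, let $\varphi_1(z)$ count the blue paths separating $z$ from the arc of $s$. Let $\varphi_2(z)$ count the red paths separating $z$ from the arc of $s'$. Across an edge, $\varphi=(\varphi_1,\varphi_2)$ changes by at most one unit step.

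A small circle around a red–blue crossing maps to the boundary of a unit square. A small circle around any other inner node maps to the zero chain. The sum of all these chains is the image of the outer circle, which is the boundary of $[0,y]\times[0,x]$. A finite 2-chain in the plane is determined by its boundary, so the $xy$ squares are distinct.

Switchboxes contain no crossings. Thus $\varphi$ restricts to a layout on each of the $\chi$ copies of $B$, and these layouts use $xy$ squares in total. ∎

## 4 The gap theorem

The main work is to prove the following statement.

**Theorem 4.1.** *Fix $\theta\in(0,1]$. From a CNF formula $\Phi$ one can construct in polynomial time a board $B$ that is perfect if $\Phi$ is satisfiable, and has $\theta(B)<\theta$ otherwise.*

*Proof of Theorem 1.5, assuming Theorem 4.1.* We may assume $\varepsilon\le1$. Take $\theta=\varepsilon^2/(\chi+1)$ and $G=G(w,B)$. A generic straight line separating the arcs of $I$ from the other arcs meets $w(\delta I)$ chords. This gives the cuts in (1), and the degrees are clear. Lemmas 3.2 and 3.3 give (2) and (3). ∎

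### 4.1 Puzzles

A *puzzle of length $n$* consists of a word $t_1\cdots t_n$, called the *text*, and a list of words, called the *pieces*. Every letter must occur equally often in the text and in the list. The puzzle is *solvable* if the text is a concatenation of the pieces in some order.

An *$L$-fit* is a partial injection $\pi$ from the positions of the pieces to the positions of the text. It must preserve letters and satisfy $|\pi(i)-\pi(i')|\le L|i-i'|$ for positions $i,i'$ of the same piece. Its *size* is the number of positions mapped.

**Lemma 4.2.** *For every integer $L\ge1$ there are $q$ and $\delta\in(0,1]$ with the following property. From $\Phi$ one can construct in polynomial time a puzzle of length $n\ge10/\delta$ over $q$ letters. It is solvable if $\Phi$ is satisfiable, and has no $L$-fit of size at least $(1-\delta)n$ otherwise.*

The proof combines an interval-selection reduction, in the spirit of [15], with a greedy code, in the spirit of [13].

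*Proof.* We use the following form of the PCP theorem [6, Proposition 2.1.2]. One can transform $\Phi$ in polynomial time into a 3-CNF formula in which every variable occurs five times. Satisfiability is preserved, and if $\Phi$ is unsatisfiable, every assignment falsifies a fixed positive fraction of the clauses.

Replace the five occurrences of each variable by new variables, tied together by a cycle of five implications. An assignment falsifying $f$ new clauses yields one falsifying at most $5f$ old clauses. We obtain a formula with $m$ variables, each in three clauses, and with each literal in at most two clauses. In the unsatisfiable case, every assignment falsifies at least $\beta m$ clauses, for an absolute constant $\beta\in(0,1]$. Put

$$R=2L,\qquad \gamma=\frac1{20(L+1)},\qquad \delta=\frac{\beta}{500(R+1)}.$$

**1: A puzzle over a large alphabet.** The *symbols* are the variables, the clauses, $\#$, and $*$. For a literal of a variable $x$, occurring in clauses $c$ and $c'$, form the *gadget*

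$$\#\ c^R\ \#\ x^R\ \#\ (c')^R\ \#\ *^R,$$

writing $*$ for a missing clause. The text is the concatenation of the $2m$ gadgets, and has $8m(R+1)$ symbols.

For each variable or clause $y$, take a *long piece* $\#\,y^R\,\#$. There are at most $4m$ long pieces, so the text has enough symbols for them. Add the remaining symbols as one-symbol pieces.

Given a satisfying assignment, place each variable's piece in the gadget of its false literal. Place each clause's piece in the gadget of one of its true literals. These places are disjoint, and the one-symbol pieces fill the rest.

**2: Encoding.** Call two words of length $\sigma$ over $q$ letters *confusable* if one has an $L$-fit of size at least $\gamma\sigma$ into the other.

There are at most $(8L+4)^\sigma$ partial $L$-Lipschitz maps between their positions. Indeed, such a map is specified by its domain, one value, and the increments of an integer $L$-Lipschitz extension. Choose $q$ with $q^\gamma\ge4(8L+4)$. Then each word is confusable with at most

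$$2(8L+4)^\sigma q^{(1-\gamma)\sigma}\le2^{-\sigma}q^\sigma$$

words. So a greedy search finds $2^\sigma$ pairwise nonconfusable words, in time $2^{O(\sigma)}$.

Take the least $\sigma\ge10/\delta$ for which $2^\sigma$ is at least the number of distinct symbols. Replace each symbol by its own word, and call each resulting copy a *segment*. The new puzzle has length $n=8m(R+1)\sigma$. It is solvable if $\Phi$ is satisfiable.

**3: Decoding.** Take an $L$-fit of size at least $(1-\delta)n$. Call a position *correct* if it is mapped into a segment of the same symbol. Call a long piece *sound* if at most $\sigma/20$ of its positions are unmapped.

The image of a segment meets at most $L+1$ text segments. So at most $(L+1)\gamma\sigma=\sigma/20$ of its positions are mapped incorrectly. Each segment of a sound piece therefore has at least $0.9\sigma$ correct positions.

Positions in equal or adjacent segments of a piece have images less than $R\sigma$ apart. Consider a sound piece $\#\,y^R\,\#$. Different runs of $y$ in the text are separated by at least $R$ segments, so all correct positions of $y^R$ go to one run. The correct positions of its two $\#$ segments go to the two $\#$ segments beside that run. They occupy at least $0.8\sigma$ positions of each. Hence two sound pieces never use runs that share a neighbouring $\#$.

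For each variable with a sound piece, make the literal of the gadget it uses false. Set the other variables arbitrarily. Suppose the piece of a clause and the pieces of all its variables are sound. Then the clause uses a gadget that its variable does not use, so the clause is satisfied.

At most $20\delta n/\sigma$ long pieces are unsound. Thus at most $60\delta n/\sigma=480\delta m(R+1)<\beta m$ clauses are falsified, and $\Phi$ is satisfiable. ∎

### 4.2 The board of a puzzle

Fix $\theta$ and put $C=\lceil12/\theta\rceil$. Take $q$ and $\delta$ from Lemma 4.2 with $L=2C$. Identify the letters with the integers $q,\dots,2q-1$. Define

$$P=\lceil20/\delta\rceil+2,\qquad h=\Big\lceil\frac{8200\,C^2qP}{\delta\theta}\Big\rceil,\qquad H=h+1,\qquad \rho=C(H+2)+5.$$

Let $\ell\ge360\rho/\theta$ be a multiple of $H$, and put $\omega=2Cq\ell$ and $\Lambda=P\omega$. These choices give

$$\frac{205\,C\Lambda}{\delta}+2(4\rho H+1)\le\frac{\theta h\ell}{10},\qquad \frac{10}\delta\le\frac{\theta h\ell}{10}.\tag{4.1}$$

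Finally, put $\kappa=\delta/(10C)$ and choose $\eta>0$ with $2\Lambda(\eta H+2\sqrt\eta)\le\kappa$. All these constants depend only on $\theta$.

Given a puzzle from Lemma 4.2, put $M=n\Lambda$. We build a board $T$ of order $M$ from three kinds of parts.

- The *frame* consists of the unit squares of $[0,M]\times[0,H]$ outside the $n$ *dents*
$$[(j-1)\Lambda+\omega,\ (j-1)\Lambda+\omega+\ell t_j]\times[1,H]\qquad(1\le j\le n).$$
Its upper boundary, called the *skyline*, joins its two top corners and has at most $2M$ edges.
- The *chain* of a piece $p_1\cdots p_r$ has $r$ *blocks*. Block $i$ is a grid of width $\ell p_i$ and height $h$. A path of $\Lambda-\ell p_i$ edges joins its top right corner to the top left corner of block $i+1$. One *lead*, a path of $2M$ edges, joins the top left corners of the frame and block $1$. Another joins the top right corners of the frame and block $r$.
- The *lid* is a path of $M$ edges joining the top corners of the frame.

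A *band* consists of the frame, the chains of all pieces drawn one above another over it, and the lid on top. The faces between consecutive layers are voids. The unit squares of the frame and the blocks are cells, and there are $MH$ of them.

To obtain $T$, stack $M/H$ bands, identifying each lid with the bottom of the next frame. The cells in the bottom rows of the frames are *base cells*. They form a fraction $1/H$ of all cells.

**Lemma 4.3.** *If the puzzle is solvable, then $T$ is perfect.*

*Proof.* Map the frames and lids to their natural places in $[0,M]^2$. In each band, process the chains from bottom to top. Put the blocks of a chain into the dents assigned to its piece, and lay its connecting paths straight between them. Lay its leads along the current skyline, in which earlier dents are already filled, and collapse their surplus edges.

The lower boundary of the chain traces the old skyline, and its upper boundary traces the new one. The final skyline is the lid. So each void maps to a walk followed by its reverse. ∎

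For a board $B$ of order $K$, form $T[B]$ by subdividing each edge of $T$ into $K$ edges and filling each cell with a copy of $B$. This is a board of order $MK$. If $T$ and $B$ are perfect, then so is $T[B]$: scale the first map by $K$ and use translates of the second. Let $B_0$ be a single cell, and put $B_{r+1}=T[B_r]$.

We *mark* some heights on the vertical sides of $B_r$. In $B_0$, mark height $0$. In $B_{r+1}$, mark the heights $iHM^r+y$, where $0\le i<M/H$ and $y$ is marked in $B_r$. The *stretch* of a layout $\varphi$ of $B_r$ is the vector

$$v(\varphi)=M^{-r}\operatorname*{mean}_{y\text{ marked}}\big(\varphi(\text{right vertex at height }y)-\varphi(\text{left vertex at height }y)\big).$$

A layout $\varphi$ of $B_{r+1}$ restricts to a layout of $B_r$ in each cell $c$ of $T$. Let $a_c$ and $v_c$ be its area and stretch. The differences telescope along each row of base cells, so

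$$\operatorname{area}(\varphi)=\operatorname*{mean}_{c}a_c,\qquad v(\varphi)=\operatorname*{mean}_{c\text{ base}}v_c.\tag{4.2}$$

It follows that $\theta(B_r)$ is nonincreasing in $r$, and that every stretch has norm at most $1$.

**Lemma 4.4 (Rigidity).** *Let $a\in[\theta,1]$ and $\|v\|\le1$. Suppose a layout of some $B_{r+1}$ satisfies*

$$\operatorname*{mean}_c|a_c-a|\le\eta,\qquad \operatorname*{mean}_{c\text{ base}}\|v_c-v\|^2\le\eta.$$

*Then the puzzle has a $2C$-fit of size at least $(1-\delta)n$.*

We deduce Theorem 4.1 before proving this lemma.

### 4.3 Proof of Theorem 4.1

Put $D=\lceil4/\eta\rceil$ and $N=\lceil2H^D/\eta\rceil$, and output $B=B_{DN}$. The depth is constant, so the construction takes polynomial time. If $\Phi$ is satisfiable, then $B$ is perfect.

Suppose that $\Phi$ is unsatisfiable but $\theta(B)\ge\theta$. By monotonicity, some $r\le DN-D$ satisfies $\theta(B_r)-\theta(B_{r+D})\le1/N$. Put $a=\theta(B_r)\ge\theta$.

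Let $\varphi_0$ be a layout of $B_{r+D}$ of maximum area. For $0\le i<D$, let $\varphi_{i+1}$ be the restriction of $\varphi_i$ to a uniformly random base cell. Put $\zeta_i=a-\operatorname{area}(\varphi_i)$.

For $i<D$, every cell of $\varphi_i$ has $a_c\le a$, so $\zeta_i=\operatorname{mean}_c|a_c-a|$. Since the base cells form a fraction $1/H$, we have $\mathbf E\zeta_{i+1}\le H\,\mathbf E\zeta_i$. Hence $\mathbf E\zeta_i\le H^D/N\le\eta/2$, and $\zeta_i\le\eta$ with probability at least $1/2$.

Whenever $\zeta_i\le\eta$, Lemmas 4.2 and 4.4 force $\operatorname{mean}_{c\text{ base}}\|v_c-v(\varphi_i)\|^2>\eta$. By (4.2), this mean is the conditional variance of $v(\varphi_{i+1})$. Therefore

$$\mathbf E\|v(\varphi_{i+1})\|^2\ \ge\ \mathbf E\|v(\varphi_i)\|^2+\eta/2.$$

Summing over $i$ gives $\mathbf E\|v(\varphi_D)\|^2\ge2$, a contradiction. ∎

### 4.4 Proof of Lemma 4.4

**0: Notation.** Divide the layout by $M^r$ and extend it linearly along edges. Each edge of $T$ now maps to a curve of length at most $1$.

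For a cell $c$ of $T$, let $R_c$ be the union of the squares used inside $c$. The sets $R_c$ have disjoint interiors, and $R_c$ has area $a_c$. Summing over the faces inside $c$ shows that the boundary of $c$ maps to $\partial R_c$ as a chain.

Let $N_c$ be the convex hull of the image of this boundary. A closed curve of length at most $4$ has diameter at most $2$, so $\operatorname{diam}N_c\le2$. The curve has winding number zero outside $N_c$, so $R_c\subseteq N_c$.

**1: Choosing a band.** For each band other than the top one, define its *error* as the sum of two terms. The first is $\sum|a_c-a|$ over its cells. The second is $\sum\|v_c-v\|$ over the base cells of this band and the next.

By Cauchy–Schwarz, the errors total at most $(M^2/H)(\eta H+2\sqrt\eta)$. So some band has error at most $2M(\eta H+2\sqrt\eta)\le\kappa n$. Fix this band.

For $0\le i\le M$, let $z_i$ be the mean image of the marked vertices on the $i$-th vertical edge of its base row. The $i$-th base cell $c$ has $z_{i-1},z_i\in N_c$ and $v_c=z_i-z_{i-1}$.

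*Site* $j$ consists of the frame cells in columns $(j-1)\Lambda+1,\dots,j\Lambda$. Let $e_j$ be their contribution to the error, so that $\sum_je_j\le\kappa n$.

**2: Coordinates.** Some site has $e_j\le1$. Its base cells have total area at least $\Lambda\theta-1$, and their regions lie within distance $3$ of a segment of length $\Lambda\|v\|$. Hence $\Lambda\theta-1\le6(\Lambda\|v\|+6)$. As $\Lambda\ge74/\theta$, we get $\|v\|\ge\theta/12\ge1/C$. Define

$$X(z)=\langle z,v\rangle/\|v\|^2,\qquad Y(z)=\det(v,z).$$

Then $X(v)=1$, $Y(v)=0$, and $dX\wedge dY$ is the area form. The function $X$ is $C$-Lipschitz, and $Y$ is $1$-Lipschitz.

Call site $j$ *regular* if $1<j<n$ and every set $J$ of consecutive sites containing $j$ satisfies $C\sum_{i\in J}e_i\le|J|$. Among the violating sets $J$, a minimal subfamily with the same union covers no site more than twice. So at most $2+2C\kappa n$ sites are not regular.

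Put $o_j=X(z_{(j-1)\Lambda})$. For regular $j$ and every integer $d$ with the index in range, regularity gives

$$\big|X(z_{(j-1)\Lambda+d})-o_j-d\big|\le2+|d|/\Lambda.\tag{4.3}$$

In particular, regular sites $j<j'$ satisfy

$$o_{j'}-o_j\ge(j'-j)(\Lambda-3).\tag{4.4}$$

The *slab* of a regular site $j$ is $\{o_j\le X<o_j+\Lambda\}$. It is divided into the *windows*

$$W_k=\{o_j+(k-1)\omega\le X<o_j+k\omega\}\qquad(1\le k\le P).$$

The *hull* of a block is the convex hull of its sets $N_c$. Its diameter is at most $(2q-1)\ell+h+4\le2q\ell$, so $X$ varies on it by at most $\omega$. Thus a hull meets at most two windows of any slab. By (4.4), each hull and each $N_c$ meets at most two slabs.

**3: The area of the frame in a window.** Fix a regular site $j$. If $c$ is a frame cell in column $(j-1)\Lambda+d$, then $N_c$ lies within distance $H+2$ of $z_{(j-1)\Lambda+d}$. By (4.3), $N_c$ misses the slab when $|d|>2\Lambda$. Otherwise $|X-o_j-d|<\rho$ on $N_c$.

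Let $F_k$ be the area in $W_k$ covered by frame cells. It differs by at most $4\rho H$ from the total area of the frame cells with $(k-1)\omega<d\le k\omega$. There are $H\omega-[k=2]\,h\ell t_j$ such cells, and $e_j\le1$. With $U=ah\ell$, we obtain

$$\big|F_k-aH\omega+[k=2]\,Ut_j\big|\le4\rho H+1.\tag{4.5}$$

**4: The area of the band in a window.** Let $A_k$ be the area in $W_k$ covered by all cells of the band. Define

$$g_j=\sum_c\big(10C+\omega\|v_c-v\|\big),$$

where $c$ ranges over the base cells of this band and the next for which $N_c$ meets the slab of $j$. We claim that

$$|A_k-A_{k'}|\le g_j\qquad(1\le k<k'\le P).\tag{4.6}$$

Let $f:\mathbf R\to\mathbf R$ be the continuous, compactly supported function with slope $1$ on $X(W_k)$, slope $-1$ on $X(W_{k'})$, and slope $0$ elsewhere. Then $|f|\le\omega$, and the form $\psi=f(X)\,dY$ vanishes outside the slab. Voids map to zero chains. By Green's theorem, $A_k-A_{k'}$ is therefore the integral of $\psi$ over the image of the boundary of the band.

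Since $1<j<n$, (4.3) shows that $\psi$ vanishes within distance $H+2$ of $z_0$ and $z_M$. So the two vertical sides contribute nothing. What remains are the bottom lines of two base rows, those of this band and the next.

Consider either row. Let $z_0,\dots,z_M$ now denote its mean points, and let $u_0,\dots,u_M$ be the images of its bottom vertices. For its $i$-th cell $c$, form a closed curve $\Gamma_i$. It follows the bottom edge from $u_{i-1}$ to $u_i$, and then goes straight to $z_i$, to $z_{i-1}$, and back to $u_{i-1}$. As a chain, the bottom line equals the polygon $z_0z_1\cdots z_M$ plus $\sum_i\Gamma_i$, apart from two end segments on which $\psi=0$.

The curve $\Gamma_i$ lies in $N_c$ and has length at most $5$. On it, $f(X)$ varies by at most $2C$. Hence $|\oint_{\Gamma_i}\psi|\le10C$. The integral over the segment $z_{i-1}z_i$ has absolute value at most

$$\omega|Y(v_c)|=\omega|Y(v_c-v)|\le\omega\|v_c-v\|.$$

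Both integrals vanish if $N_c$ misses the slab. This proves (4.6).

Each $N_c$ meets at most two slabs, so

$$\sum_{j\text{ regular}}g_j\le2(20CM+\omega\kappa n)\le41C\Lambda n.\tag{4.7}$$

**5: Reading off the fit.** Call a regular site $j$ *good* if:

1. $g_j\le205C\Lambda/\delta$;
2. its slab meets the hulls of at most $10/\delta$ blocks of the band; and
3. each of these blocks has $\sum|a_c-a|\le1$ over its cells.

By (4.7), the first condition fails for at most $\delta n/5$ sites. The band has $n$ blocks, so the second also fails for at most $\delta n/5$ sites. The third fails for at most $2\kappa n$ sites. Thus the number of sites that are not good is at most

$$2+2C\kappa n+2\delta n/5+2\kappa n\le\delta n.$$

Let $j$ be good, and let $b_k=A_k-F_k$ be the area covered by blocks in $W_k$. The hulls meet at most $20/\delta\le P-2$ windows, so $b_{k_0}=0$ for some $k_0\ne2$. Compare each window with $W_{k_0}$. By (4.5), (4.6), and (4.1),

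$$\big|b_k-[k=2]\,Ut_j\big|\le U/10\qquad(1\le k\le P).$$

Consider the blocks whose hulls meet $W_2$. They lie in $W_1\cup W_2\cup W_3$. Their total area is between $b_2$ and $b_1+b_2+b_3$, hence within $0.3U$ of $Ut_j$. Each has area within $1$ of $U$ times its letter, and there are at most $10/\delta\le U/10$ of them.

The sum of their letters is therefore an integer within $0.4$ of $t_j$, so it equals $t_j$. All letters lie in $[q,2q-1]$. Hence there is exactly one such block, and its letter is $t_j$. Map the position of this block to $j$.

By (4.4), no hull meets the second windows of two regular sites. So we have a letter-preserving partial injection of size at least $(1-\delta)n$.

Finally, suppose blocks $i\ne i'$ of one chain are mapped to $j$ and $j'$. Their top left corners are joined in $T$ by a path of $\Lambda|i-i'|$ edges. Thus

$$|j-j'|(\Lambda-3)\le|o_j-o_{j'}|\le C\Lambda|i-i'|+3\omega\le2C(\Lambda-3)|i-i'|.$$

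The injection is a $2C$-fit. ∎

## 5 Approximation thresholds

### 5.1 Proof of Theorem 1.1

**The algorithm.** Take a rational optimal solution of (1.3). Solve $\nu_i$-EDP for each $i$ by (1.1), and return the solution of largest $\mu$-value. Since $\nu_i\le\mu$, this value is at least

$$\max_i\operatorname{val}(\nu_i;G)\ \ge\ \frac1{\alpha(\mu)}\sum_i\lambda_i\,\overline{\operatorname{val}}(\nu_i;G)\ \ge\ \frac{\overline{\operatorname{val}}(\mu;G)}{\alpha(\mu)}.$$

This proves (1) and the upper bound in (3). Circularity was not used here.

**The worst demand.** Fix a cyclic order satisfying (1.2). Restrict (1.3) to the metrics $\nu_\Delta$ of Lemma 3.1. The restricted program is feasible, because every pair belongs to a triangulation. Its value is at least $\alpha(\mu)$. By LP duality and scaling, there is an integer demand $w\ge0$ with

$$w\cdot\mu\ge\alpha(\mu)\,\tau,\qquad \tau:=\max_\Delta w\cdot\nu_\Delta>0.$$

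Let $G$ be any graph with the cuts of Theorem 1.5(1). We claim:

(5.1) An edge-disjoint set of paths whose end pairs do not cross has $\mu$-value at most $K\tau$.

Extend the end pairs to a triangulation $\Delta$. The $\mu$-value of the paths equals their $\nu_\Delta$-value. Write $\nu_\Delta$ as a sum of cut metrics of intervals $I$, with coefficients $c_I\ge0$. At most $Kw(\delta I)$ paths have exactly one end in $I$. So the value is at most $K\sum_Ic_Iw(\delta I)=K\,w\cdot\nu_\Delta\le K\tau$.

**Hardness.** Apply Theorem 1.5 to $w$. If $\Phi$ is satisfiable, then $\operatorname{val}(\mu;G)\ge K\alpha(\mu)\tau$.

Otherwise, take any solution and cut its paths at all terminals. By the triangle inequality, the value does not decrease. Discard the paths of each pair that has at most $\varepsilon K$ of them. The remaining pairs do not cross, so (5.1) gives

$$\operatorname{val}(\mu;G)\le K\Big(\tau+\varepsilon\sum_{st}\mu(s,t)\Big).$$

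As $\varepsilon$ is arbitrary, (2) follows.

**The integrality gap.** Take the chord diagram of $w$, and modify it near each crossing point. Split each of the two chords into two parallel strands that rejoin just after the crossing. Replace each of the four crossings of strands by a 4-cycle. This gives a connected gadget with twenty nodes of degree three, in which every internal edge lies on a cycle. After contracting the arcs, we have a disc graph $G$ with the cuts of Theorem 1.5(1) for $K=1$.

In each gadget, choose uniformly at random a set of internal edges having odd degree at all twenty nodes. Such sets exist because the gadget is connected and has even order. Their union is an inner-odd-join. It contains each internal edge with probability $1/2$, as is seen by switching along a cycle. So the linear program permits capacity $1/2$ inside the gadgets and $1$ elsewhere.

Send one unit along each chord, with $1/2$ on each strand and $1/4$ each way around each 4-cycle. This flow is feasible, so $\overline{\operatorname{val}}(\mu;G)\ge w\cdot\mu\geq\alpha(\mu)\tau$.

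On the other hand, edge-disjoint direct paths cannot share an inner node of degree three. Their end pairs therefore do not cross. Cutting at terminals and applying (5.1) gives $\operatorname{val}(\mu;G)\le\tau$. This proves (3). ∎

### 5.2 Proof of Corollary 1.2

Let $m_1=\mu(s,t)+\mu(s',t')$. The order $s,s',t,t'$ satisfies (1.2). By the four-point condition, every tree metric $\nu\le\mu$ has $\nu(s,t)+\nu(s',t')\le m_2$. Hence $\alpha(\mu)\ge m_1/m_2$.

Lemma 3.1 gives two tree metrics. The first is $\mu$ with $\mu(s',t')$ lowered by $m_1-m_2$. The second is $\mu$ with $\mu(s,t)$ lowered by the same amount. With coefficients $\mu(s',t')/m_2$ and $\mu(s,t)/m_2$, respectively, they cover $\mu$. These coefficients sum to $m_1/m_2$. ∎

### 5.3 Proof of Theorem 1.3

Place the terminals at the vertices of a regular $2k$-gon, with the commodities as its diameters. Apply Theorem 1.5 with $w=1$ on the diameters and $w=0$ elsewhere. Every terminal has degree $K$. If $\Phi$ is satisfiable, there are $kK$ paths.

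Suppose $\Phi$ is unsatisfiable, and take any solution. Divide its paths into direct subpaths. Call a pair *light* if at most $\varepsilon K$ subpaths join it. Discard every path that has a subpath joining a light pair. This removes at most $2k^2\varepsilon K$ paths.

The end pairs of the remaining subpaths lie in one triangulation $\Delta$. So each remaining path traces a path in $\Delta$ between opposite vertices.

**Case 1: $\Delta$ contains a diameter $st$.** Every path joins $s$ and $t$, or passes through one of them. It uses at least two of the $2K$ edge ends at $s$ and $t$. So there are at most $K$ paths. For $k=2$, this case always occurs.

**Case 2: the centre lies inside a triangle of $\Delta$.** The three corners divide the polygon into arcs, each shorter than half of it. A path with no end at a corner has its ends in different arcs, so it passes through a corner. A path starting at a corner ends in the opposite arc, so it passes through another corner.

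These two kinds of paths use at least two and at least three of the $3K$ edge ends at the corners. So there are at most $3K/2$ paths. If $k=3$, every commodity has an end at a corner, and there are at most $K$ paths.

Taking $\varepsilon$ small completes the proof. ∎

### 5.4 Proof of Theorem 1.4

Use the graph $G(w,B)$ of Section 5.3 with $\varepsilon=1/k$, but leave the ends of the wires as separate leaves. Pair each leaf with the leaf in the corresponding position at the other end of its chord. The graph has maximum degree four, and all leaves lie on the outer face.

If $\Phi$ is satisfiable, Lemma 3.2 routes all $kK$ pairs. Otherwise, at most one chord has more than $\varepsilon K$ of its pairs routed, so at most $2K$ pairs are routed in total. The gap $k/2$ is an arbitrary constant. ∎

## 6 Concluding remarks

### 6.1 Other metrics

Section 5.1 gives the upper bound $\alpha(\mu)$ for every fixed metric. Theorem 1.1 gives the lower bound $\alpha(\mu')$ for each nonzero circular submetric $\mu'$, since the other terminals may be left isolated. In particular, Corollary 1.2 gives an explicit constant above $1$ for every metric that is not a tree metric. We do not determine the threshold for general noncircular metrics, nor whether it always equals the integrality gap.

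### 6.2 Constants and running times

For $k\ge4$, the threshold for $k$ commodities lies between $\max\{3,2k/3\}$ and $k$, and we do not know its value. The algorithm of Theorem 1.1 treats $\mu$ as fixed. It is open whether (1.3) can be solved efficiently when a circular metric is part of the input. Our reductions are polynomial for each fixed gap, but their exponents grow very quickly as the gap approaches the threshold.
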